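# The approximability of multiarmed bandit problems with impatient projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2006 Glazebrook, Ruiz-Hernandez and Kirkbride showed that a discounted multiarmed bandit remains indexable when passive projects can be lost, and that its Whittle index does not depend on the loss probabilities. We ask how much of the optimal reward can be secured in polynomial time in this model, for finite-state projects. No index policy secures a fixed fraction. If no state of a project has a smaller loss probability than its initial state, we construct a policy which earns 1/10 of the optimum, whatever the set-up and tear-down costs. If instead each project has at most $\kappa$ distinct loss probabilities, rewards are nonnegative and switching is free, we construct a policy which earns $1/(200\kappa)$ of the optimum. Both results hold for any number of servers. For one server the order in $\kappa$ is best possible: for large $\kappa$, the optimal reward cannot be approximated within $\kappa/20$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With state-dependent set-up costs, two loss probabilities make the optimal reward of $N$ projects on one server NP-hard to approximate within $N^{1-\varepsilon}$.

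*Keywords:* Approximation algorithm; bandit problem; impatient project; restless bandit; stochastic scheduling; switching cost

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68W25; 90B36

## 1. Introduction

The index theorem of Gittins (1979) assumes that a project which is set aside will still be there when it is wanted. Customers, casualties and commercial opportunities do not wait in this way. Once passive projects may disappear, the problem becomes a restless bandit problem in the sense of Whittle (1988).

Glazebrook *et al.* (2006, Section 4.3) studied such a model. Each project is a general Markov reward process with switching costs, and a project left passive in state $x$ is lost with probability $\theta(x)$. They proved indexability and reported excellent numerical performance for small loss probabilities. Their Whittle index is the same for every function $\theta$. It therefore cannot respond to urgency, and the question of how to schedule impatient projects remains.

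Earlier work on impatience deals mainly with jobs which need a single service. Glazebrook *et al.* (2004) developed heuristics for such jobs. For jobs lasting one period, Cygan *et al.* (2013) obtained about 0.7 of the optimum, and Segev (2024) gave a quasi-polynomial approximation scheme. Xu *et al.* (2024) obtained $(1-1/e)/2$ for random, uninterruptible service times. These guarantees are stronger than ours in the cases which they cover. For general Markov projects with one common, fixed deadline, constant factors are due to Gupta *et al.* (2011) and Ma (2018). We know of no earlier guarantee for general Markov projects with individual loss probabilities.

We show that the difficulty of the problem is governed by *stabilisation*, that is, by the possibility of processing a project in order to make it safer while it waits. In the table, $\kappa$ bounds the number of distinct loss probabilities of any one project. The upper bounds hold for any number of servers. The lower bounds concern approximation of the optimal reward with one server.

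| Projects | Rewards and costs | Factor achieved | Factor which is hard |
|---|---|---|---|
| Initial state is safest | Any rewards, set-up and tear-down costs | $10$ | |
| At most $\kappa$ loss probabilities | Nonnegative rewards, free switching | $200\kappa$ | $\kappa/20$, for large $\kappa$ |
| Two loss probabilities | State-dependent set-up costs | $N$ | $N^{1-\varepsilon}$ |

The factors $10$ and $200\kappa$ do not depend on the number of projects, the number of states, the discount rate, or the spread of loss probabilities between projects.

In Section 2 we specify the model, rule out index policies, and develop a polynomial-size refinement of Whittle's relaxation. Sections 3, 4 and 5 treat the three rows of the table in turn. The main results are Theorems 2 and 3.

Several of our tools are borrowed. Sampling single-project policies from a linear program and then sequencing them is the method of Guha and Munagala (2013) and Gupta *et al.* (2011). Policies which never return to a project were studied by Farias and Madan (2011), and the truncation in Section 3 follows Dean *et al.* (2008). Our random clock is an approximate counter in the manner of Morris (1978). Sampling at a rate of order $1/\kappa$ is familiar from sparse packing (Bansal *et al.* (2012)), and the encoding of a graph in Theorem 3(b) adapts that of Chekuri and Khanna (2004). The chief new device is a rule for suspending projects, under which a project is at risk only once for each of its loss probabilities, however often it is interrupted.

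## 2. Bandit problems with losses and a relaxation

A *bandit problem with losses* is specified as follows.

(i) There are $N$ projects and $M$ servers. Project $i$ has a finite state space $\Omega_i$ and initial state $o_i$. In each period $t\in\mathbb N$, at most $M$ of the projects still present are active and the others are passive. States and losses are observed.

(ii) If active in state $x$, project $i$ earns expected reward $R_i(x)\in\mathbb R$ and moves according to the Markov law $P_i$. It also pays a set-up cost $S_i(x)\ge0$ unless it was active in the previous period. No project is active before time 0.

(iii) If passive in state $x$, project $i$ is lost for ever with probability $\theta_i(x)$, and otherwise stays in $x$. Given the actions, projects evolve independently. We call $h_i(x)=-\ln\{1-\theta_i(x)\}\in[0,\infty]$ the *hazard* of $x$.

(iv) Rewards are discounted at rate $\beta\in(0,1)$. We write $H=(1-\beta)^{-1}$, and $V$ for the maximal expected discounted reward.

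Since rewards may have either sign, tear-down costs can be absorbed into $R_i$ and $S_i$, as in Glazebrook *et al.* (2006, Section 4.2). We do not treat switching times.

All data are rational and are written in binary. An algorithm *approximates $V$ within $\rho$* if it returns a number in $[V,\rho V]$. A randomised policy is *polynomial* if its decision at time $t$ takes expected time polynomial in the input length and $\log(t+2)$.

If $v$ is the largest optimal reward of a single project on its own, then $v\le V\le Nv$. Hence the factor $N$ is always available.

For $t\in[0,\infty]$ put $\varphi(t)=H(1-\beta^t)$. This function is increasing and concave, with $\varphi(0)=0$. It is therefore subadditive, and $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. Since $\beta^t\le(1+t/H)^{-1}$, we also have $\varphi(t)\ge Ht/(H+t)$.

### 2.1. Index policies

An *index policy* gives each project an index which depends only on $\beta$ and on that project's data, state and last action. With one server, it activates the project of highest index, breaking ties by lowest project number. It may idle when this index is below a threshold depending only on $\beta$.

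Ghosh *et al.* (2022) showed that Whittle's policy can be poor in indexable problems. With losses, every index policy can be poor.

**Proposition 1.** *Let $M=1$ and let $H>1$ be a perfect square. Every index policy earns at most $2V/\sqrt H$ in some problem with nonnegative rewards, no set-up costs, and state-independent loss probabilities.*

*Proof.* Project 1 has a single state, reward 1 and loss probability 1. A *short* project is never lost, and pays $\sqrt H$ in its first active period and nothing afterwards. Consider project 1 together with one short project, and together with $H$ short projects. As long as only project 1 has been played, the decision whether to play it is the same in both problems.

If project 1 is played at times 0 and 1, it is played for ever. The policy then earns $H$ in the second problem, where $V\ge\sqrt H\varphi(H)\ge H^{3/2}/2$. Otherwise it earns at most $1+\sqrt H$ in the first problem, where $V\ge H$. ∎

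### 2.2. The relaxation

Whittle's relaxation constrains only the total discounted work. We need a constraint at every time scale, although $H$ may be exponentially large. A *plan* for a project is a randomised policy for that project alone.

**Lemma 1.** (Plans.) *Suppose that there are no set-up costs. In polynomial time we can compute one plan for each project, such that the total expected reward $U$ of the plans satisfies $U\ge V$, and*

$$\sum_i \mathrm E\sum_{s<t}\beta^s\,1(\text{plan } i\text{ is active at } s)\le1.05\,M\varphi(t),\qquad t=1,2,\dots,\infty. \tag{1}$$

*Proof.* Put $\delta=1/(160000N)$ and $T_0=0$, and define

$$d_j=\max\{1,\lceil\delta T_{j-1}\rceil\},\qquad T_j=T_{j-1}+d_j.$$

Let $J$ be least such that $T_{J-1}\ge100H$. Then $J=O(N\log(2H))$. A *clock* is a Markov chain on phases $1,\dots,J$ which starts in phase 1. In each period it moves from $j<J$ to $j+1$ with probability $1/d_j$, and otherwise stays where it is. Let $\Gamma$ be its transition matrix, and $e_j$ its expected discounted time in phase $j$.

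Let $U$ be the maximum of $\sum_{i,j,x}R_i(x)y_i(j,x)$ over $y,z\ge0$ satisfying

$$y_i(j',x')+z_i(j',x')=1(j'=1,\,x'=o_i)+\beta\sum_j\Gamma(j,j')\Big\{\sum_xy_i(j,x)P_i(x,x')+z_i(j,x')(1-\theta_i(x'))\Big\},$$

$$\sum_{i,x}y_i(j,x)\le Me_j,\qquad 1\le j\le J.$$

Run an optimal policy beside an independent clock. The discounted active and passive occupation measures of the pairs (phase, state) are feasible, so $U\ge V$.

Conversely, take an optimal solution and give each project its own clock. Its plan is active at $(j,x)$ with probability $y_i(j,x)/\{y_i(j,x)+z_i(j,x)\}$, where $0/0=0$. This plan has occupation measures $y_i,z_i$ (Puterman (1994, Section 6.9)). The plans therefore earn $U$.

The left side of (1) is always at most $MH$. This proves (1) when $1.04t\ge T_{J-1}$, since then $t\ge20H$ and $1.05\varphi(t)\ge H$.

Otherwise let $j$ be largest such that $T_j\le1.04t$. The total length $\zeta$ of the first $j$ phases has mean $T_j$ and variance $\sum_{l\le j}d_l(d_l-1)\le\delta T_j^2$. If $d_{j+1}=1$, then $\zeta=T_j\ge t$ surely. If not, then $d_{j+1}\le2\delta T_j$. In that case $T_j\ge1.03t$, so $T_j-t\ge T_j/40$. Chebyshev's inequality gives $\mathrm P(\zeta<t)\le1600\delta=1/(100N)$.

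In both cases, by Jensen's inequality, the left side of (1) is at most

$$M\,\mathrm E\varphi(\zeta)+N\,\mathrm P(\zeta<t)\varphi(t)\le M\varphi(1.04t)+0.01\varphi(t)\le1.05M\varphi(t).\qquad ∎$$

The *script* of a project is the random sequence of states $X_s$ and actions which its plan generates when losses are suppressed. We call $s$ a *step*, to distinguish it from real time. Let $n_s$ and $w_s$ be the numbers of active and passive steps before $s$. Let $\Lambda_s$ be the total hazard of these passive steps. A controller can follow a script by processing the project at its active steps and simulating its passive steps.

Give project $i$ two further independent variables: a unit exponential $\xi_i$, and an integer $D_i$ with $\mathrm P(D_i\ge w)=\beta^w$. An active step $s$ is *live* if

$$\Lambda_s<\xi_i\quad\text{and}\quad w_s\le D_i.$$

Given the script, this has probability $e^{-\Lambda_s}\beta^{w_s}$. The live steps form an initial segment of the active steps. Write $Y_i(t)$ for the number of live steps before step $t$. Since $s=n_s+w_s$, Lemma 1 gives

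$$U=\sum_i\mathrm E\sum_{s\text{ active}}\beta^se^{-\Lambda_s}R_i(X_s)=\sum_i\mathrm E\sum_{s\text{ live}}\beta^{n_s}R_i(X_s), \tag{2}$$

$$\sum_i\mathrm E\,\varphi(Y_i(t))\le1.05M\varphi(t). \tag{3}$$

For finite $t$ we have $Y_i(t)\le t$, so concavity of $\varphi$ and (3) imply that

$$\sum_i\mathrm E\,Y_i(t)\le1.05Mt. \tag{4}$$

## 3. Model 1: projects which cannot be stabilised

In this section we assume that

$$\theta_i(x)\ge\theta_i(o_i),\qquad x\in\Omega_i,\ 1\le i\le N. \tag{5}$$

This covers arbitrary project-specific loss probabilities. It also covers search with uncertain recall, in which an option can vanish only after it has been inspected. A policy is *irrevocable* if it processes each project in at most one unbroken spell.

**Theorem 1.** (A constant factor.) *Under (5), for any $M$, any rewards and any set-up costs, there is an irrevocable polynomial policy which earns at least $V/10$. Moreover, $V$ can be approximated within $10$ in polynomial time.*

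*Proof.* We first simplify the problem. Start each project in a new copy of $o_i$ with reward $R_i(o_i)-S_i(o_i)$, and remove all set-up costs. Then lower every $\theta_i(x)$ to $\theta_i(o_i)$. Neither change decreases $V$, since a controller can imitate extra losses by discarding projects. The policy below is irrevocable and ignores a project after its spell, so it earns the same in both problems.

Apply Lemma 1 to the simplified problem. It suffices to earn $U/10$, and we may suppose that $U>0$.

Write $p_i=1-\theta_i(o_i)$. An active step is now live exactly when $w_s\le L_i$, where $L_i$ is independent of the script and $\mathrm P(L_i\ge w)=(\beta p_i)^w$. Put

$$\rho_i(L)=\mathrm E\Big[\sum_{s\text{ live}}\beta^{n_s}R_i(X_s)\Bigm|L_i=L\Big],\qquad m(L)=\lfloor4L/5\rfloor,\qquad\eta=\frac U{100N}.$$

The policy is as follows.

1. Independently for each $i$, draw a *label* $L$ with probability $\frac15\mathrm P(L_i=L)\,p_i^{-m(L)}$. Discard the project with the remaining probability.
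2. Compute $\rho_i(L)$ to within $\eta$, and discard the project if the result is below $\eta$. Assign each remaining project to a uniformly random server.
3. Each server goes through its projects in increasing order of label, with ties broken by project number. Suppose that it reaches project $i$, with label $L$, at time $t$. If $i$ is present and $t\le m(L)$, then with probability $p_i^{m(L)-t}$ it executes consecutively the live steps of a script with $L_i=L$. In all other cases it skips $i$.

The probabilities in step 1 are legitimate. With $z=\beta p_i$, their sum is at most

$$\frac{1-z}5\sum_{L\ge0}z^{L/5}=\frac{1-z}{5(1-z^{1/5})}\le1.$$

By lack of memory, survival to time $t$ and the coin in step 3 can be represented by a single event, of probability $p_i^{m(L)}$. Call the project *eligible* when this event occurs. Project $i$ is then eligible with label $L$ with probability $\mathrm P(L_i=L)/5$, independently of the other projects.

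Fix an eligible project $i$ with label $L$ which passes step 2, and put $m=m(L)$. The time $t$ at which it is reached is independent of its script. Moreover, $t$ is at most $Z=\sum_jY_j(\infty)$, where the sum is over the other eligible projects on its server with labels at most $L$. Since $\varphi(m+1)\le H$,

$$\beta^t1(t\le m)\ge1-\frac{\varphi(\min\{Z,m+1\})}{\varphi(m+1)}.$$

If $L_j\le L$, the first $m+1$ live steps of project $j$ all precede step $L+m+1$. Hence $\min\{Y_j(\infty),m+1\}\le Y_j(L+m+1)$. Also $L+m+1\le\frac94(m+1)$. Subadditivity and (3) now give

$$\mathrm E[\beta^t1(t\le m)]\ge1-\frac1{5M}\cdot\frac{1.05M\varphi(L+m+1)}{\varphi(m+1)}\ge1-\frac{1.05}5\cdot\frac94>0.52.$$

Labels retained in step 2 have $\rho_i(L)\ge0$, and those rejected have $\rho_i(L)\le2\eta$. By (2), the policy earns at least

$$\frac{0.52}5(U-2N\eta)>\frac U{10}.$$

It remains to check the running time. We have $\rho_i(L)=\sum_{w=0}^L(Q^wr)(1,o_i)$. Here $r$ gives the discounted reward before the next passive step, and the substochastic matrix $Q$ gives the law of (phase, state) after that step, discounted by the intervening active steps. Both are found from linear equations. Repeated squaring evaluates the sum to within $\eta$ in time polynomial in the input length and $\log(L+2)$. The label probabilities are geometric in blocks of five. Consecutive passive steps within a phase form a run of geometric length, which can be sampled at once. ∎

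## 4. Model 2: stabilisation without switching costs

We now drop (5), and assume that $R_i\ge0$ and $S_i=0$.

**Definition 1.** A *$\kappa$-grading* of a project is a partition of its states with $\theta<1$ into at most $\kappa$ *grades*, where $\kappa\ge1$. There may be a grade 0, in which all hazards are at most $1/H$. Within each other grade, the largest hazard is at most twice the smallest. States with $\theta=1$ form an extra grade, which is not counted.

A project with at most $\kappa$ distinct loss probabilities has an obvious $\kappa$-grading. Different projects may use unrelated grades, and a project may move among its grades arbitrarily often.

**Theorem 2.** (A factor linear in $\kappa$.) *Suppose that rewards are nonnegative, there are no set-up costs, and a $\kappa$-grading of each project is given. For any $M$, there is a polynomial policy which earns at least $V/(200\kappa)$. Moreover, $V\le U\le200\kappa V$.*

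### 4.1. The policy

Divide the steps of a script into *blocks*

$$I_k=\{s:3^k\le s+1<3^{k+1}\},\qquad k\ge0.$$

The grade of a passive step is the grade of its state. A passive step of grade $\ell$ in $I_k$ is *fresh* if the passive steps of grade $\ell$ in $I_k$, up to and including this one, outnumber the passive steps of grade $\ell$ before $I_k$.

Block $I_k$ has $2\cdot3^k$ steps and is preceded by $3^k-1$ steps. At most $3^k-1$ of its passive steps can fail to be fresh, so at least $3^k$ of its steps are active or fresh. The *checkpoint* of $I_k$ is the $u_k$th of these, where $u_k$ is uniform on $\{1,\dots,3^k\}$. The $u_k$ are drawn independently for all projects and blocks.

A checkpoint can be recognised when it is reached. Given the script, each step of $I_k$ is the checkpoint with probability at most $3^{-k}$.

Put $\gamma=1/(100\kappa)$. The policy is as follows.

I. Independently, each project is discarded with probability $1-\gamma$, and is otherwise assigned to a uniformly random server. It draws $D_i$, and begins with *rank* 0 and *credit* $C=0$.

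II. A free server takes up its remaining project of least rank, with ties broken by project number, and continues that project's script. An active step takes one period and a passive step takes no time. On reaching a passive checkpoint in $I_k$, the project is suspended and receives rank $k+1$. That passive step is carried out when the project is resumed. An active checkpoint causes no suspension.

III. Each period which the project spends waiting in state $x$ adds $h_i(x)$ to its credit.

IV. When a passive step in state $x$ is carried out, the project is discarded with probability $1-\exp\{-(h_i(x)-C)^+\}$, and $C$ is replaced by $(C-h_i(x))^+$. The project is also discarded at its $(D_i+1)$th passive step.

Rule IV removes the projects which the plans would have lost, and so keeps the workload under control. The credit prevents a risk already incurred in real waiting from being imposed a second time.

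### 4.2. Analysis

Let $\Lambda$ be the total hazard of the passive steps which a project has carried out. Its total exposure to hazard, from real waiting and from the coin in rule IV, always equals $\Lambda+C$. Indeed, both quantities increase by $h_i(x)$ under rule III, and by $(h_i(x)-C)^+$ under rule IV.

By lack of memory, we may therefore construct the process so that project $i$ disappears when $\Lambda+C$ first reaches $\xi_i$, unless $D_i$ has removed it earlier. Since $C\ge0$, *every active step which is executed is live*.

Fix a project $i$, its script, and an active step $s$ with $\Lambda_s<\infty$. Condition on $i$ being assigned to a given server, and on $D_i\ge w_s$. The *rivals* are the other projects on this server. The *protected run* is the run in which removal of $i$ through $\xi_i$ is suppressed.

Let $Z_k$ be the rivals' total number of live steps in $I_0\cup\dots\cup I_k$, and $Z$ their total number of live steps. Let $K_k$ be the event that some rival's checkpoint in $I_k$ is a live active step. These are independent of all the variables of project $i$. With $g=1.05\gamma$, (3) and (4) give

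$$\mathrm EZ_k\le3^{k+1}g,\qquad\mathrm P(K_k)\le3^{-k}\mathrm EZ_k\le3g,\qquad\mathrm E(1-\beta^Z)\le g. \tag{6}$$

**Lemma 2.** *Suppose that, in the protected run, project $i$ waits with rank $k$ and $K_k$ does not occur. Then its total waiting time, from time 0 until it is next taken up, is at most $Z_k$.*

*Proof.* Whenever $i$ waits, the server executes a live step of a rival. Up to the moment in question, rivals have been taken up only with rank at most $k$. Such a rival has not yet reached its checkpoint in $I_k$. To pass that checkpoint without suspension, it would have to execute it as an active step, and then $K_k$ would occur. Hence all the steps which rivals have executed are counted in $Z_k$. ∎

We now define one bad event for each grade $\ell\ne0$. For a passive step $c<s$ of grade $\ell$, let $k(c)$ be the number of its block. Let $j(c)$ be the number of passive steps of grade $\ell$ in $[c,s)$. Let $F_\ell$ be the event that $i$ has a passive checkpoint of grade $\ell$ before $s$, and that the *last* such checkpoint $c$ satisfies

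$$K_{k(c)+1}\text{ occurs}\qquad\text{or}\qquad2Z_{k(c)+1}>j(c). \tag{7}$$

Since $\Lambda_s<\infty$, the extra grade contains no passive step before $s$. There are thus at most $\kappa$ events $F_\ell$ to consider.

**Lemma 3.** *For each $\ell\ne0$, $\mathrm P(F_\ell)\le39g$.*

*Proof.* Given the checkpoints of $i$, the first alternative in (7) has probability at most $3g$, by (6). The probability of the second is at most

$$\sum_c3^{-k(c)}\,\mathrm P\{2Z_{k(c)+1}>j(c)\}, \tag{8}$$

where $c$ ranges over the fresh steps of grade $\ell$ before $s$. If there are any, let $I_k$ be the last block which contains one.

The steps $c\in I_k$ have distinct positive values of $j(c)$. They therefore contribute at most $3^{-k}\mathrm E(2Z_{k+1})\le18g$ to (8).

Let $\nu$ be the number of passive steps of grade $\ell$ before $I_k$. At most $\nu$ terms of (8) remain, so suppose that $\nu\ge1$. By the definition of freshness, $I_k$ contains more than $\nu$ passive steps of grade $\ell$ before $s$. Each remaining term therefore has $j(c)>\nu$, and is at most $18g/\nu$ by Markov's inequality and (6). Hence (8) is at most $36g$. ∎

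Let $G$ be the event that $Z_0=0$, $Z<\infty$, and no $F_\ell$ occurs.

**Lemma 4.** *On $G$, the protected run executes step $s$ at a time no later than $n_s+Z$, and the credit of $i$ at that time is at most $Z/H$.*

*Proof.* Project $i$ waits for at most $Z$ periods in all, which proves the first assertion. Since $Z_0=0$ excludes $K_0$, Lemma 2 shows that $i$ has no initial wait. All its waiting takes place at passive checkpoints.

Consider the last moment, up to the execution of step $s$, at which the credit is zero. The final credit equals the hazard of the real waiting since that moment, less the hazard of the passive steps carried out since that moment. Waiting in grade 0 contributes at most $Z/H$.

Suppose that there has been waiting in a grade $\ell\ne0$ since that moment. Let $c$ be the last passive checkpoint of this grade before $s$, and let $h_\ell$ be the least hazard in the grade. By Lemma 2 and the failure of (7), all waiting in grade $\ell$ amounts to at most $j(c)/2$ periods. Its hazard is therefore at most $j(c)h_\ell$.

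The $j(c)$ passive steps of grade $\ell$ in $[c,s)$ are all carried out after this waiting, and their hazard is at least $j(c)h_\ell$. Thus the net contribution of each grade $\ell\ne0$ is nonpositive. ∎

*Proof of Theorem 2.* The exposure $\Lambda+C$ never decreases. By Lemma 4, the actual and protected runs agree up to the execution of step $s$ whenever $G$ occurs and $\xi_i>\Lambda_s+Z/H$. The variable $\xi_i$ is independent of $G$ and $Z$, and $e^{-1/H}\ge\beta$.

Given only the script, the expected discount attached to step $s$, taken as 0 if the step is never executed, is therefore at least

$$\gamma\beta^{w_s}\,\mathrm E\big[1_G\,\beta^{n_s+Z}e^{-\Lambda_s-Z/H}\big]\ge\gamma\beta^se^{-\Lambda_s}\,\mathrm E[1_G\beta^{2Z}].$$

By (6) and Lemma 3,

$$\mathrm E[1_G\beta^{2Z}]\ge1-\mathrm P(Z_0\ge1)-\sum_\ell\mathrm P(F_\ell)-2\mathrm E(1-\beta^Z)\ge1-(5+39\kappa)g>0.53.$$

Rewards are nonnegative. Summing over steps and projects and using (2), we find that the policy earns at least $0.53\gamma U\ge U/(200\kappa)$.

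For the running time, consecutive passive steps are handled together until the phase, block or action changes, or a checkpoint is reached. By time $t$, a script has entered only $O(\log(t+D_i+2))$ blocks. Credits can be stored to finite precision by rounding down, with the rounding errors of each project summing to at most $0.01$. Executed steps then remain live, and the bound on the exposure increases by at most $0.01$. Since $0.53e^{-0.01}>1/2$, the guarantee is unaffected. ∎

**Corollary 1.** *Suppose that rewards are nonnegative, there are no set-up costs, and all loss probabilities lie in $[0,\frac12]\cup\{1\}$. Then a polynomial policy earns a fraction $\Omega(1/\log(2H))$ of $V$, and $V$ can be approximated within $O(\log(2H))$ in polynomial time.*

*Proof.* For $\theta\le\frac12$ we have $\theta\le h\le1.39\theta$. Let grade 0 consist of the states with $\theta\le1/(2H)$. Divide the other states with $\theta\le\frac12$ into $O(\log(2H))$ grades, within each of which $\theta$ varies by a factor of at most $1.4$. ∎

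### 4.3. Matching lower boundsWe use two published results. Both are proved by gap reductions, and so apply to approximation of the optimal value.

**(A)** (Lee *et al.* (2025).) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for each $\varepsilon>0$ and all sufficiently large $k$, no polynomial-time algorithm approximates within $k/(12+\varepsilon)$ the largest number of pairwise disjoint sets in a given family of $k$-element sets.

**(B)** (Zuckerman (2007).) For each $\varepsilon>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\varepsilon}$.

**Theorem 3.** (Hardness without switching costs.) *Consider problems with $M=1$, nonnegative rewards, no set-up costs, and all loss probabilities at most $\frac12$.*

(a) *Let $\kappa$ be fixed and sufficiently large, and let each project have at most $\kappa$ distinct loss probabilities. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $V$ within $\kappa/20$.*

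(b) *With $\kappa$ unrestricted, it is NP-hard to approximate $V$ within $(\log_2H)^{1-\varepsilon}$, for each $\varepsilon\in(0,1)$.*

*Proof.* Take *stages* $1,\dots,d$. Give each of $N$ projects a nonempty set of stages, and declare it *heavy* or *light* in each of them. Two projects *conflict* if they share a stage in which at least one is heavy. Let $\alpha$ be the largest size of a conflict-free set of projects.

Put $B=10N^3d^2$ and $1-\beta=B^{-4d-4}$. A project has one state for each of its stages, and visits these in increasing order. In stage $e$, project $i$ moves on with probability $\mu_{ie}$ per active period and has loss probability $\theta_{ie}$, where

$$(\theta_{ie},\mu_{ie})=\begin{cases}(B^{-4e},\,B^{-4e-3})&\text{if heavy},\\ (B^{-4e-2},\,B^{-4e-1})&\text{if light}.\end{cases}$$

The only reward is 1, paid on leaving the last stage. The project is then *finished*, and stays in an absorbing state with unchanged loss probability. We show that

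$$0.8\alpha\le V\le1.1\alpha. \tag{9}$$

*Upper bound.* Let $i$ and $j$ conflict in stage $e$. Then $\mu_{ie}\le\theta_{je}/B$, and likewise with $i$ and $j$ interchanged. Under any policy, let $T$ count the periods in which $i$ is active in stage $e$ while $j$ is present in a stage at most $e$.

In each such period, $j$ is lost with probability at least $\theta_{je}$. Hence $\theta_{je}\mathrm ET\le1$. The probability that $i$ leaves stage $e$ in such a period is therefore $\mu_{ie}\mathrm ET\le1/B$.

If both projects finish, one of them must leave stage $e$ first. So both finish with probability at most $2/B$. It follows that $V\le\alpha+N^3/B\le1.1\alpha$.

*Lower bound.* Take a conflict-free set of size $\alpha$. Process its (project, stage) pairs in increasing order of stage, skipping lost projects.

While $i$ waits in stage $e$, the server works on pairs $(j,f)$ for which either $f<e$, or $f=e$ and both projects are light. In both cases $\theta_{ie}/\mu_{jf}\le1/B$. Hence $i$ is lost before finishing with probability at most $Nd^2/B$.

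The expected total processing time is at most $NdB^{4d+3}$, so discounting reduces each project's expected reward by at most $Nd/B$. Thus $V\ge\alpha(1-2Nd^2/B)\ge0.8\alpha$, which completes the proof of (9). The construction takes polynomial time.

For (a), start from a family of $\kappa$-element sets. Let its elements be the stages and its sets the projects, with every project heavy in all its stages. By (9), approximating $V$ within $\kappa/20$ would approximate $\alpha$ within $\kappa/14$, contrary to (A).

For (b), start from an $n$-vertex graph, and take one project and one stage for each vertex. In stage $v$, project $v$ is heavy and its neighbours are light. Then $\alpha$ is the independence number, and $\log H=O(n\log n)$. The result follows from (9) and (B). ∎

## 5. Model 3: stabilisation with set-up costs

Theorem 1 permits set-up costs, and Theorem 2 permits stabilisation. When both are present, the trivial factor $N$ is essentially the best possible.

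**Theorem 4.** (Hardness with set-up costs.) *For each $\varepsilon\in(0,1)$, it is NP-hard to approximate $V$ within $N^{1-\varepsilon}$. This holds with $M=1$ and nonnegative rewards, when each project has a set-up cost only in its initial state, has loss probability $1/(2N)$ in that state, and is never lost in any other state.*

*Proof.* Take a graph with $n$ vertices, edges $1,\dots,d$, and independence number $\alpha$. We may assume that $n$ is large. We may also assume that no vertex is isolated, by adding a vertex adjacent to all others. Put

$$B=n^6,\qquad1-\beta=B^{-d-1},\qquad a_e=B^{e-d-1},\qquad v_e=2n/a_e.$$

A *job of type $e$* is a state which is left with probability

$$\mu_e=\frac{(1-\beta)(1-a_e)}{\beta a_e}\le\frac1B$$

per active period, and which pays $r_e=v_e/(a_eH)$ per active period. Its duration $T_e$ satisfies $\mathrm E\beta^{T_e}=1-a_e$. When processed without interruption, it has expected discounted reward $v_e$. We shall use the bounds

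$$(1-\beta)v_e\le\frac{2n}B,\qquad v_e\sum_{f<e}a_f\le\frac{4n}B. \tag{10}$$

There is one project for each vertex. Its initial state pays nothing, has loss probability $1/(2n)$, and is left after one active period. The project then passes through one job for each incident edge, in increasing order of type. It ends in an absorbing state with no reward. Its initial set-up cost is one less than its expected discounted reward under uninterrupted processing. This cost is positive, and all the data have polynomial length.

Suppose that project $i$ is started at time $s_i$. Number its active periods from 0. Let $R_{iq}$ be the reward in the $q$th, and let $t_{iq}\in[s_i+q,\infty]$ be the time at which it occurs. By the choice of set-up costs, any policy earns

$$\mathrm E\sum_{i\text{ started}}\beta^{s_i}-\mathrm E\Delta,\qquad\text{where}\quad\Delta=\sum_{i\text{ started}}\sum_{q\ge1}(\beta^{s_i+q}-\beta^{t_{iq}})R_{iq}. \tag{11}$$

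Every term of $\Delta$ is nonnegative. We show that $\alpha/4\le V\le\alpha+1$, and the theorem then follows from (B).

*Lower bound.* Start the members of a largest independent set one after another, skipping any which have been lost. Then process their jobs in increasing order of type. Each member is started before time $n$ with probability at least $\frac12$.

Each type occurs at most once. A job of type $e$ is delayed only by at most $n$ initial periods and by other projects' jobs of smaller type. By (10), it contributes at most

$$v_e\Big\{n(1-\beta)+\sum_{f<e}a_f\Big\}\le\frac{2n(n+2)}B$$

to $\mathrm E\Delta$. Hence $V\ge\beta^n\alpha/2-2n^3(n+2)/B\ge\alpha/4$.

*Upper bound.* Under any policy, let $\sigma$ be the first epoch by which two adjacent projects have both completed their initial periods. Let $F$ be the event that $\sigma\le6n^2$ and no job has been completed by time $\sigma$. Then

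$$\mathrm P(\sigma<\infty,\ F^c)\le n\Big(1-\frac1{2n}\Big)^{6n^2}+\frac{6n^2}B\le\frac1n.$$

Condition on a history up to $\sigma$ which lies in $F$, and let $e$ be an edge joining two started projects. The remaining durations $T_e,T_e'$ of their two jobs of type $e$ are independent and geometric. With one server, the expected remaining reward from these two jobs is at most

$$\beta^\sigma r_e\,\mathrm E\varphi(T_e+T_e')=\beta^\sigma(2v_e-2n).$$

Had each project been processed without interruption from its start, the same active periods would have had expected reward at least

$$2\beta^\sigma v_e\Big(1-\sum_{f<e}a_f\Big)\ge\beta^\sigma\Big(2v_e-\frac{8n}B\Big).$$

The conditional expectation of $\Delta$ is therefore at least $2n\beta^{6n^2}(1-4/B)\ge n$.

If $\sigma=\infty$, at most $\alpha$ projects are started. Hence (11) is at most

$$\alpha+n\,\mathrm P(\sigma<\infty)-n\,\mathrm P(F)\le\alpha+1.\qquad ∎$$

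**Remark 1.** Theorems 3 and 4 concern computation of the optimal reward with one server, and their constructions use exponentially large $H$. They leave open the best factors for several servers, and for polynomially bounded $H$. We have not tried to optimise the constants in Theorems 1 and 2.

## References

Bansal, N., Korula, N., Nagarajan, V. and Srinivasan, A. (2012). Solving packing integer programs via randomized rounding with alterations. *Theory Comput.* **8,** 533–565.

Chekuri, C. and Khanna, S. (2004). On multidimensional packing problems. *SIAM J. Comput.* **33,** 837–851.

Cygan, M., Englert, M., Gupta, A., Mucha, M. and Sankowski, P. (2013). Catch them if you can: how to serve impatient users. In *Proc. 4th Conf. Innovations in Theoretical Computer Science*.

Dean, B. C., Goemans, M. X. and Vondrák, J. (2008). Approximating the stochastic knapsack problem: the benefit of adaptivity. *Math. Operat. Res.* **33,** 945–964.

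Farias, V. F. and Madan, R. (2011). The irrevocable multiarmed bandit problem. *Operat. Res.* **59,** 383–399.

Ghosh, A., Nagaraj, D., Jain, M. and Tambe, M. (2022). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. Preprint, arXiv:2211.00112.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. B* **41,** 148–177.

Glazebrook, K. D., Ansell, P. S., Dunn, R. T. and Lumley, R. R. (2004). On the optimal allocation of service to impatient tasks. *J. Appl. Prob.* **41,** 51–72.

Glazebrook, K. D., Ruiz-Hernandez, D. and Kirkbride, C. (2006). Some indexable families of restless bandit problems. *Adv. Appl. Prob.* **38,** 643–672.

Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. Preprint, arXiv:1306.3525.

Gupta, A., Krishnaswamy, R., Molinaro, M. and Ravi, R. (2011). Approximation algorithms for correlated knapsacks and non-martingale bandits. In *Proc. 52nd IEEE Symp. Foundations of Computer Science*.

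Lee, E., Svensson, O. and Thiery, T. (2025). Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In *Proc. 57th ACM Symp. Theory of Computing*.

Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Operat. Res.* **43,** 789–812.

Morris, R. (1978). Counting large numbers of events in small registers. *Commun. ACM* **21,** 840–842.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley, New York.

Segev, D. (2024). Near-optimal adaptive policies for serving stochastically departing customers. *Operat. Res.*, published online.

Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* **25A,** 287–298.

Xu, Y., Ghuge, R. and Perez-Salazar, S. (2024). Stochastic scheduling with abandonments via greedy strategies. Preprint.

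Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* **3,** 103–128.
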